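# DEFLATING DEPENDENT RITZ VECTORS FROM KRYLOV DECOMPOSITIONS OF NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In introducing the Krylov–Schur algorithm, Stewart pointed out a paradox: Ritz vectors that can be deflated one at a time may be impossible to deflate together, because near dependence magnifies their residuals. The Ritz vectors of a normal matrix can be arbitrarily close to dependent. We show that nonetheless there is no magnification in an orthonormal Krylov decomposition of a normal matrix. Any set of simple Ritz values can be deflated with a backward error no greater than the root sum of squares of their residual norms. Moreover, in every ordering of the Schur form, the Schur vector of such a Ritz value has a residual no larger than that of its Ritz vector. Corresponding results hold for multiple Ritz values and for blocks. For matrices of order at least three the absence of magnification characterizes normality, and it extends to all subspaces only if the spectrum lies on a line or a circle. We also bound the residuals of the Schur vectors for an arbitrary matrix, using its distance from the normal matrices and the residuals of perturbed Ritz vectors.

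**Key words.** Krylov decomposition, Krylov–Schur algorithm, deflation, normal matrix, Ritz vector, Schur vector, residual bound

**AMS subject classifications.** 15A18, 15A42, 65F15

## 1. Introduction and background

This paper asks for which matrices the dependence of Ritz vectors can interfere with their deflation. We first review how deflation works and what is known to go wrong.

Let $A$ be a complex matrix of order $n$. The Krylov–Schur algorithm of Stewart [17] computes a few eigenpairs of $A$ by expanding and contracting a relation

$$AU = UB + ub^{\mathrm H}, \tag{1.1}$$

in which $(U\ \ u)$ has $k+1$ orthonormal columns. Such a relation is called an *orthonormal Krylov decomposition* of order $k$, and $B=U^{\mathrm H}AU$ is its Rayleigh quotient. The Arnoldi process gives the special case in which $B$ is Hessenberg and $b$ is a multiple of the last unit vector.

Two operations preserve the form (1.1). First, for unitary $Q$ we may replace $U$, $B$, $b$ by $UQ$, $Q^{\mathrm H}BQ$, $Q^{\mathrm H}b$. In this way $B$ can be made upper triangular, with its eigenvalues in any order. The result is a *Krylov–Schur decomposition*, and the columns $u_j$ of $U$ are then called Schur vectors. Second, if $B$ is block upper triangular, we may *truncate* the decomposition by keeping only the leading block columns.

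If $Bx_j=\mu_jx_j$ and $\|x_j\|=1$, then $\mu_j$ is a Ritz value and $z_j=Ux_j$ is a Ritz vector. Their residual norm is

$$r_j=\|Az_j-\mu_jz_j\|=|b^{\mathrm H}x_j|.$$

When $r_1,\dots,r_p$ are small, one wishes to deflate the corresponding vectors. Let $X$ be an orthonormal basis for the span of $x_1,\dots,x_p$. Deflation removes from $b$ its component in this span, which amounts to perturbing $A$ by

$$E=-u\,b^{\mathrm H}XX^{\mathrm H}U^{\mathrm H},\qquad \|E\|_{\mathrm F}=\|b^{\mathrm H}X\|. \tag{1.2}$$

If the $x_j$ are independent and $(x_1\ \cdots\ x_p)=XT$, then

$$\|E\|_{\mathrm F}\le \|T^{-1}\|\,(r_1^2+\cdots+r_p^2)^{1/2}. \tag{1.3}$$

The factor $\|T^{-1}\|$ is large when the Ritz vectors are nearly dependent. Stewart [17, section 5] drew attention to the resulting paradox, that vectors which have all converged may still resist joint deflation. Lehoucq and Sorensen [11] had met the same effect in the implicitly restarted Arnoldi method.

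The paradox is real. Let $\epsilon,\delta>0$ and

$$A=\begin{pmatrix}0&2\epsilon&\delta\\0&\delta&1\\ \delta&1&0\end{pmatrix},\qquad U=(\mathbf e_1\ \ \mathbf e_2),\qquad u=\mathbf e_3. \tag{1.4}$$

The Ritz values are $0$ and $\delta$, with $r_1=\delta$ and $r_2=\delta(1+2\epsilon)/\sqrt{4\epsilon^2+\delta^2}$. As $\delta\to0$ both residuals vanish, but $\|E\|_{\mathrm F}>1$. The eigenvalues of $A$ approach $0$ and $\pm1$, so that two converged Ritz pairs are reporting one simple eigenvalue.

For Hermitian matrices the Ritz vectors are orthogonal, and the difficulty does not arise. There is little reason to expect the same of normal matrices. Their Rayleigh quotients need not be normal and can even be Jordan blocks. The matrix (1.4) is within $\epsilon$ of a Hermitian matrix. And we shall see that the paradox does occur for a normal matrix of order four if the subspace is not a Krylov subspace.

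Our main result is that for an orthonormal Krylov decomposition of a normal matrix, and for simple Ritz values, *the factor $\|T^{-1}\|$ can be deleted from* (1.3). More precisely, for every ordering of the Schur form,

$$\|Au_j-\mu_ju_j\|\le\|Az_j-\mu_jz_j\|. \tag{1.5}$$

The Schur vectors are what the Gram–Schmidt process makes of the Ritz vectors. Thus (1.5) says that orthogonalizing the Ritz vectors cannot increase any of their residuals, however much cancellation takes place. Theorem 3.3 extends this to multiple Ritz values and to blocks.

Earlier work touches the problem at several points. Kressner [9] treated the smallest backward error with which a single vector can be deflated. Bounds that match several approximate eigenvalues with as many true ones go back to Kahan [8] for Hermitian matrices and to Sun [18] for normal matrices. For nonorthogonal vectors they contain the factor $\|T^{-1}\|$. The recent bounds of Nakatsukasa [16] and of Haas and Nakatsukasa [5] exploit the individual residual norms, but in the Hermitian setting. Bujanović [2] and Meurant [14] studied where the Ritz values of a normal matrix can lie. Nearest to our method is the comparison of the two off-diagonal blocks of a partitioned normal matrix. Their Frobenius norms are classically equal, but their 2-norms and ranks may differ [1, 12], and one block may have rank one while the other has full rank [13]. We shall prove a family of inequalities between the blocks in the case that one of them has rank one.

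These inequalities are the subject of section 2. In section 3 we use them to compare Schur vectors with Ritz vectors, and in section 4 we draw the consequences for deflation and for error bounds. Section 5 treats matrices that are not exactly normal. Section 6 examines the sharpness of the results and proves the converse theorems. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\mathcal R$ and $\mathcal N$ for the column space and the null space.

## 2. The two residuals of a Krylov decomposition

The decomposition (1.1) displays the right residual $AU-UB=ub^{\mathrm H}$. There is also a left residual,

$$C=U^{\mathrm H}A-BU^{\mathrm H},$$

which the algorithm never computes. It is a $k\times n$ matrix satisfying $CU=0$. If $A$ is normal, then $U^{\mathrm H}A^{\mathrm H}AU=U^{\mathrm H}AA^{\mathrm H}U$, that is,

$$B^{\mathrm H}B+bb^{\mathrm H}=BB^{\mathrm H}+CC^{\mathrm H}. \tag{2.1}$$

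The trace of (2.1) gives the classical equality $\|C\|_{\mathrm F}=\|b\|$. Its determinant gives much more.

**THEOREM 2.1.** *Let (1.1) be an orthonormal Krylov decomposition of a normal matrix. Then for every polynomial $\varphi$,*

$$\|\varphi(B)\,C\|_{\mathrm F}\le\|b^{\mathrm H}\varphi(B)\|. \tag{2.2}$$

*Proof.* For small $\zeta\ne0$ set

$$F=\zeta^{-1}I-B,\qquad R=F^{-1}=\sum_{i\ge0}\zeta^{i+1}B^i.$$

Since $F^{\mathrm H}F-FF^{\mathrm H}=B^{\mathrm H}B-BB^{\mathrm H}$, equation (2.1) holds with $F$ in place of $B$. We can write it as

$$F^{\mathrm H}\bigl(I+R^{\mathrm H}bb^{\mathrm H}R\bigr)F=F\bigl(I+RCC^{\mathrm H}R^{\mathrm H}\bigr)F^{\mathrm H}.$$

Taking determinants and cancelling $|\det F|^2$, we get

$$1+\|b^{\mathrm H}R\|^2=\det\bigl(I+(RC)(RC)^{\mathrm H}\bigr).$$

By the Cauchy–Binet formula applied to $(I\ \ RC)$, the right-hand side is one plus the sum of the squared moduli of all the minors of $RC$. The minors of order one contribute $\|RC\|_{\mathrm F}^2$. Collect those of higher order, if any, in a vector $h(\zeta)$. Then

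$$\|b^{\mathrm H}R\|^2=\|RC\|_{\mathrm F}^2+\|h(\zeta)\|^2. \tag{2.3}$$

The function $h$ is analytic near zero and vanishes at zero, say $h(\zeta)=\sum_{i\ge0}\zeta^{i+1}h_i$. Hence both sides of (2.3) are convergent power series in $\zeta$ and $\bar\zeta$. The coefficients of such a series are determined by its sum. Comparing the coefficients of $\zeta^{i+1}\bar\zeta^{\,j+1}$ gives

$$(b^{\mathrm H}B^i)(b^{\mathrm H}B^j)^{\mathrm H}=\operatorname{trace}\bigl[(B^iC)(B^jC)^{\mathrm H}\bigr]+h_j^{\mathrm H}h_i .$$

Let $\varphi(t)=\sum_i\varphi_it^i$. If we multiply by $\varphi_i\bar\varphi_j$ and sum over $i$ and $j$, we find that

$$\|b^{\mathrm H}\varphi(B)\|^2=\|\varphi(B)C\|_{\mathrm F}^2+\Bigl\|\sum_i\varphi_ih_i\Bigr\|^2,$$

which implies (2.2). □

Passing from an identity between squared norms of analytic functions to an identity between their coefficients is a standard device of complex analysis [3]. Expansions of similar determinants into squared moduli appear in the work of Gustafsson and Putinar on quadrature domains [4].

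The Krylov property enters the proof at one place. Because the right residual has rank at most one, there are no higher minors on the left-hand side of (2.3). This is what gives the inequality a direction.

## 3. Ritz spaces and Schur vectors

To treat single vectors, clusters, and defective Ritz values together, it is convenient to label subspaces by polynomials.

**DEFINITION 3.1.** *Let $q$ be a polynomial, and let $X$ be an orthonormal basis for $\mathcal N(q(B))$. The* Ritz space *of $q$ is $\mathcal R(UX)$, and its* residual norm *is*

$$r(q)=\|b^{\mathrm H}X\|.$$

*If the null space is trivial, $r(q)=0$. For a Ritz value $\mu_j$ we write $r_j=r(t-\mu_j)$.*

With $Z=UX$ we have $AZ-Z(Z^{\mathrm H}AZ)=ub^{\mathrm H}X$. Thus $r(q)$ is both the norm of the residual of the Ritz space and the backward error (1.2) incurred in deflating it.

If $\mu_j$ has only one independent Ritz vector, as is always the case for an unreduced Arnoldi decomposition, then $r_j$ has the meaning it had in section 1. Otherwise it is the largest residual norm of a normalized Ritz vector for $\mu_j$. Note also that truncation can only shrink a Ritz space, so that it cannot increase $r(q)$.

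Ritz spaces are built from right invariant subspaces of $B$. The next theorem says that the left invariant subspaces do at least as well.

**THEOREM 3.2.** *Let (1.1) be an orthonormal Krylov decomposition of a normal matrix. Let $Y$ be orthonormal with $Y^{\mathrm H}B=MY^{\mathrm H}$, and let $q$ be a polynomial with $q(M)=0$. Then $V=UY$ satisfies*

$$\|AV-VM\|_{\mathrm F}\le r(q).$$

*Proof.* We first show that there is a polynomial $\psi$ such that

$$r(q)=\|b^{\mathrm H}\varphi(B)\|,\qquad\text{where}\quad\varphi=1-q\psi. \tag{3.1}$$

Let $\mathcal W$ be the space of all vectors $\psi(B)^{\mathrm H}b$. It contains $b$ and is invariant under $B^{\mathrm H}$. Consequently $\mathcal W^\perp$ is invariant under $B$, and $AUw=UBw$ for $w\in\mathcal W^\perp$. Thus $U\mathcal W^\perp$ is invariant under $A$ and, by normality, under $A^{\mathrm H}$. It follows that $\mathcal W^\perp$ is invariant under $B^{\mathrm H}=U^{\mathrm H}A^{\mathrm H}U$. The orthogonal projector $P$ onto $\mathcal W$ therefore commutes with $B^{\mathrm H}$.

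Since $\mathcal N(q(B))^\perp=\mathcal R(q(B)^{\mathrm H})$, we have

$$r(q)=\min_w\|b-q(B)^{\mathrm H}w\|.$$

Because $b-q(B)^{\mathrm H}Pw=P(b-q(B)^{\mathrm H}w)$, the minimum is attained at a vector $w=\psi(B)^{\mathrm H}b$ in $\mathcal W$. This proves (3.1).

Now $Y^{\mathrm H}\varphi(B)=\varphi(M)Y^{\mathrm H}=Y^{\mathrm H}$. Hence by Theorem 2.1,

$$\|V^{\mathrm H}A-MV^{\mathrm H}\|_{\mathrm F}=\|Y^{\mathrm H}C\|_{\mathrm F}=\|Y^{\mathrm H}\varphi(B)C\|_{\mathrm F}\le\|b^{\mathrm H}\varphi(B)\|=r(q).$$

Finally, since $M=V^{\mathrm H}AV$ and $A$ is normal,

$$\|AV-VM\|_{\mathrm F}^2=\|AV\|_{\mathrm F}^2-\|M\|_{\mathrm F}^2=\|V^{\mathrm H}A\|_{\mathrm F}^2-\|M\|_{\mathrm F}^2=\|V^{\mathrm H}A-MV^{\mathrm H}\|_{\mathrm F}^2,$$

and the theorem follows. □

The last block of a block triangular matrix corresponds to a left invariant subspace, and truncation can make any block the last. This leads to the main theorem.

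**THEOREM 3.3.** *Let $A$ be normal, and let*

$$A(U_1\ \cdots\ U_p)=(U_1\ \cdots\ U_p)\begin{pmatrix}S_{11}&\cdots&S_{1p}\\&\ddots&\vdots\\&&S_{pp}\end{pmatrix}+u\,(b_1^{\mathrm H}\ \cdots\ b_p^{\mathrm H})$$

*be an orthonormal Krylov decomposition. If $q_j$ is a polynomial with $q_j(S_{jj})=0$, then*

$$\|AU_j-U_jS_{jj}\|_{\mathrm F}^2=\|b_j\|^2+\sum_{i<j}\|S_{ij}\|_{\mathrm F}^2\le r(q_j)^2. \tag{3.2}$$

*In particular, in any orthonormal Krylov–Schur decomposition of $A$ the Schur vectors satisfy*

$$\|Au_j-\mu_ju_j\|\le r_j,\qquad j=1,\dots,k. \tag{3.3}$$

*Proof.* The equality in (3.2) is read off from the $j$th block column. For the inequality, truncate the decomposition after that column, which does not increase $r(q_j)$. Then apply Theorem 3.2 with $Y^{\mathrm H}=(0\ \cdots\ 0\ \ I)$ and $M=S_{jj}$. □

If $S=(s_{ij})$ is the triangular Rayleigh quotient, summing the squares of (3.3) gives

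$$\|b\|^2+\sum_{i<j}|s_{ij}|^2\le r_1^2+\cdots+r_k^2. \tag{3.4}$$

Thus the individual Ritz residuals control both the residual of the whole space and the departure of its Rayleigh quotient from normality.

The refined Ritz vectors of Jia [7] also have residuals no larger than those of the Ritz vectors, but they need not be independent. The Schur vectors are orthonormal, and the algorithm has already computed them.

## 4. Deflation and convergence

We can now dispose of the paradox for normal matrices.

**THEOREM 4.1.** *In an orthonormal Krylov decomposition of a normal matrix, any polynomials $q_1,\dots,q_p$ satisfy*

$$r(q_1q_2\cdots q_p)^2\le r(q_1)^2+\cdots+r(q_p)^2. \tag{4.1}$$

*In particular, the Ritz vectors of any $p$ simple Ritz values can be deflated together with a backward error $E$ satisfying*

$$\max_j r_j\le\|E\|_{\mathrm F}\le(r_1^2+\cdots+r_p^2)^{1/2}. \tag{4.2}$$

*Proof.* Let $\mathcal X_0=\{0\}$ and $\mathcal X_j=\mathcal N(q_1(B)\cdots q_j(B))$. These spaces are nested and invariant under $B$. Choose an orthonormal basis adapted to them, and truncate the decomposition to $\mathcal X_p$. The resulting Rayleigh quotient is block triangular, possibly with some empty blocks. Since $q_j(B)\mathcal X_j\subset\mathcal X_{j-1}$, we have $q_j(S_{jj})=0$. By (3.2),

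$$r(q_1\cdots q_p)^2=\sum_j\|b_j\|^2\le\sum_jr(q_j)^2 .$$

The upper bound in (4.2) is the case $q_j=t-\mu_j$. The lower bound holds because the deflated space contains each of the Ritz vectors. □

By (3.2), the $j$th component of $b$ in a Krylov–Schur decomposition is at most $r_j$ in modulus. Hence for a normal matrix a Ritz value that passes the residual test passes the test on its component of $b$ in whatever position it stands.

In (1.4) two converged Ritz values corresponded to only one eigenvalue. This too is excluded. In the next theorem, both eigenvalues and Ritz values are counted with their algebraic multiplicities.

**THEOREM 4.2.** *Let $A$ be normal with eigenvalues $\lambda_1,\dots,\lambda_n$, and let $\mu_1,\dots,\mu_p$ be any $p$ of the Ritz values of an orthonormal Krylov decomposition of $A$. Then there are one-to-one maps $\pi$ and $\pi'$ from $\{1,\dots,p\}$ into $\{1,\dots,n\}$ such that*

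$$\sum_{j=1}^p|\lambda_{\pi(j)}-\mu_j|^2\le\sum_{j=1}^pr_j^2 \tag{4.3}$$

*and*

$$|\lambda_{\pi'(j)}-\mu_j|\le\sqrt p\;r_j,\qquad j=1,\dots,p. \tag{4.4}$$

*Proof.* Given (3.3), we can use the argument of Hoffman and Wielandt [6]. Order the Schur form so that $\mu_1,\dots,\mu_p$ come first, and extend $u_1,\dots,u_p$ to an orthonormal basis of $\mathbb C^n$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$. The numbers $d_{ij}=|v_i^{\mathrm H}u_j|^2$ form a doubly stochastic matrix, and (3.3) says that

$$\sum_id_{ij}|\lambda_i-\mu_j|^2\le r_j^2,\qquad j=1,\dots,p. \tag{4.5}$$

By Birkhoff's theorem, a linear function on the doubly stochastic matrices attains its minimum at a permutation matrix. Hence for any weights $\omega_j>0$ there is a one-to-one map $\pi$ with

$$\sum_j\omega_j|\lambda_{\pi(j)}-\mu_j|^2\le\sum_j\omega_jr_j^2 .$$

The choice $\omega_j=1$ gives (4.3). The choice $\omega_j=1/(r_j^2+\eta)$ gives $|\lambda_{\pi(j)}-\mu_j|^2\le p(r_j^2+\eta)$ for all $j$. Since there are only finitely many maps, (4.4) follows on letting $\eta\downarrow0$. □

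Inequality (4.5) also bounds the error in the deflated space. Let $P$ be the spectral projector for a set of eigenvalues of $A$, and let $\mu_j$ be at distance $\delta_j>0$ from the remaining eigenvalues. Then

$$\|(I-P)(u_1\ \cdots\ u_p)\|_{\mathrm F}^2\le\sum_{j=1}^p\frac{r_j^2}{\delta_j^2}.$$

None of these bounds involves the separation of the Ritz values from one another or the conditioning of the Ritz vectors.

The deflation procedure of [17] also applies to harmonic Ritz vectors [15]. Let the target $\tau$ be a number that is not an eigenvalue of $A$, and write $A_\tau=A-\tau I$. A harmonic Ritz pair $(\mu,z)$ is defined by

$$0\neq z\in\mathcal R(U),\qquad Az-\mu z\perp A_\tau\mathcal R(U).$$

Equivalently, $((\mu-\tau)^{-1},A_\tau z)$ is a Ritz pair of $A_\tau^{-1}$ from the space $A_\tau\mathcal R(U)$. We call $\mu$ simple if this Ritz value is simple. When convergence is measured by angles, one inequality covers both kinds of vectors.

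**THEOREM 4.3.** *Let (1.1) be an orthonormal Krylov decomposition of a normal matrix, and let $A_\tau$ be nonsingular. Let $z_1,\dots,z_p$ be either the Ritz vectors of $p$ simple Ritz values or the harmonic Ritz vectors of $p$ simple harmonic Ritz values, and let $\mathcal Z$ be their span. Then the largest canonical angle between $\mathcal Z$ and $A_\tau\mathcal Z$ satisfies*

$$\cos\angle(\mathcal Z,A_\tau\mathcal Z)\ge\prod_{j=1}^p\cos\angle(z_j,A_\tau z_j).$$

*Proof.* We may take $\tau=0$ and $\|z_j\|=1$. In the first case let $Z=(u_1\ \cdots\ u_p)$ be a basis of Schur vectors for $\mathcal Z$. The cosines of the canonical angles are the singular values of $Z^{\mathrm H}AZ(Z^{\mathrm H}A^{\mathrm H}AZ)^{-1/2}$. Since they do not exceed one, the smallest is at least their product. By Hadamard's inequality,

$$\cos\angle(\mathcal Z,A\mathcal Z)\ge\frac{|\mu_1\cdots\mu_p|}{\det(Z^{\mathrm H}A^{\mathrm H}AZ)^{1/2}}\ge\prod_j\frac{|\mu_j|}{\|Au_j\|}.$$

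By (3.3), $\|Au_j\|^2\le|\mu_j|^2+r_j^2=\|Az_j\|^2$. Since $|\mu_j|/\|Az_j\|=\cos\angle(z_j,Az_j)$, the first case follows.

In the second case let $V$ be an orthonormal basis for $A\mathcal R(U)$. Both $\mathcal R(V)$ and $A^{-1}\mathcal R(V)$ lie in the $(k+1)$-dimensional space spanned by $U$ and $u$. Hence $V$ belongs to an orthonormal Krylov decomposition of the normal matrix $A^{-1}$, whose Ritz vectors include the $Az_j$. Applying the first case to these vectors gives the result, because the angles are the same. □

## 5. Numerical stability

The rounding error analysis in [17, section 4] shows that a computed Krylov decomposition is exact for a matrix near $A$, and the small loss of orthonormality in the basis can be thrown back on $A$ in the same way. The nearby matrix will not be normal. Example (1.4) shows that (3.3) can then fail completely, however small the perturbation.

In that example, though, the Ritz vectors are themselves at the mercy of perturbations of order $\epsilon$ in the Rayleigh quotient. This suggests that we include such perturbations in the residual. For a Krylov–Schur decomposition $AU=US+ub^{\mathrm H}$ and $\theta\ge0$, let

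$$r_j(\theta)=\max\bigl\{|b^{\mathrm H}x|:\ \|x\|=1,\ \|Sx-\mu_jx\|\le\theta\bigr\}.$$

The maximum is over the normalized eigenvectors for $\mu_j$ of matrices within $\theta$ of $S$, and $r_j(0)=r_j$. With this change we obtain a bound for every matrix.

**THEOREM 5.1.** *Let $\|A-N\|\le\epsilon$, where $N$ is normal, and let $AU=US+ub^{\mathrm H}$ be an orthonormal Krylov–Schur decomposition. Then for every $\theta>0$,*

$$\|Au_j-\mu_ju_j\|^2+\theta^2\le e^{2(j-1)\epsilon/\theta}\bigl(r_j(\theta)^2+\theta^2\bigr). \tag{5.1}$$

*Proof.* Truncation after column $j$ does not increase $r_j(\theta)$, and a shift of $A$ and $N$ changes nothing. We may therefore assume that $S$ has order $j$ and that $\mu_j=0$, so that the last row of $S$ is zero. Set

$$K=SS^{\mathrm H}+\theta^2I,\qquad L=S^{\mathrm H}S+\theta^2I,\qquad M=L+bb^{\mathrm H}.$$

For $\|w\|=1$ we have $w^{\mathrm H}Mw=\|AUw\|^2+\theta^2$. Since $\|N^{\mathrm H}Uw\|=\|NUw\|$, we also have

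$$\|S^{\mathrm H}w\|\le\|A^{\mathrm H}Uw\|\le\|AUw\|+2\epsilon .$$

For $t\ge0$ the derivative of $\log(t^2+\theta^2)$ lies between $0$ and $1/\theta$. It follows that $w^{\mathrm H}Kw\le\gamma\,w^{\mathrm H}Mw$, where $\gamma=e^{2\epsilon/\theta}$.

Thus each of the $j$ eigenvalues of $K^{-1}M$ is at least $1/\gamma$. Because $\det K=\det L$, their product is $1+b^{\mathrm H}L^{-1}b$. The largest is therefore at most $\gamma^{j-1}(1+b^{\mathrm H}L^{-1}b)$, and hence

$$\frac{\|Au_j\|^2+\theta^2}{\theta^2}=\frac{\mathbf e_j^{\mathrm T}M\mathbf e_j}{\mathbf e_j^{\mathrm T}K\mathbf e_j}\le\gamma^{j-1}\bigl(1+b^{\mathrm H}L^{-1}b\bigr).$$

It remains to show that $\theta^2b^{\mathrm H}L^{-1}b\le r_j(\theta)^2$. The left-hand side is the maximum of $|b^{\mathrm H}x|^2$ subject to $x^{\mathrm H}Lx\le\theta^2$. Any such $x$ satisfies $\|x\|\le1$ and $\|Sx\|\le\theta$. By moving from $x$ in both directions along a null vector of $S$, we can write $x$ as a convex combination of two unit vectors $x_\pm$ with $Sx_\pm=Sx$. Since $|b^{\mathrm H}x_\pm|\le r_j(\theta)$, we have $|b^{\mathrm H}x|\le r_j(\theta)$. □

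When $\epsilon=0$, letting $\theta\to0$ gives a second proof of (3.3). When $\epsilon>0$, the choice $\theta=k\epsilon$ gives

$$\|Au_j-\mu_ju_j\|\le e\,\bigl(r_j(k\epsilon)+k\epsilon\bigr). \tag{5.2}$$

In other words, suppose that some Ritz pairs pass a convergence test whose tolerance is at least $k\epsilon$, and that they continue to pass it when $S$ is perturbed by $k\epsilon$. Then they can be deflated in any order, each at the price of at most $2e$ times the tolerance.

The quantity $r_j(\theta)$ is easily estimated. If $\sigma_j$ is the smallest nonzero singular value of $S-\mu_jI$, then splitting $x$ along $\mathcal N(S-\mu_jI)$ and its orthogonal complement gives

$$r_j(\theta)\le r_j+\theta\|b\|/\sigma_j .$$

For a simple Ritz value, $\sigma_j$ is the distance from $S$ to the nearest matrix having two independent eigenvectors for $\mu_j$. Near dependence of the Ritz vectors does not force it to be small. For a matrix close to a Jordan block with unit superdiagonal, it is close to one.

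## 6. Assessment

We consider in turn the constants in our bounds, the possible gain from using Schur vectors, and the need for the two hypotheses.

Equality holds in (3.3) and (3.4) when $A$ is Hermitian and the Ritz values are simple, for then the Schur vectors are the Ritz vectors. It also holds when $A$ is unitary, for then every unit vector with Rayleigh quotient $\mu$ has residual norm $\sqrt{1-|\mu|^2}$.

An instructive case is the cyclic shift of order $k+1$, with $A\mathbf e_i=\mathbf e_{i+1}$ for $i\le k$ and $U=(\mathbf e_k\ \cdots\ \mathbf e_1)$. The Rayleigh quotient is a nilpotent Jordan block, and $r_j=1$ for all $j$. The Ritz vectors coincide, so that no bound containing $\|T^{-1}\|$ applies. Yet (3.4) and (4.3) are equalities.

The factor $\sqrt p$ in (4.4) cannot be reduced even for Hermitian matrices. Border a real diagonal matrix of order $p$, having distinct diagonal elements, with a row and column of ones and a zero in the corner. The diagonal elements are Ritz values with $r_j=1$. As they tend to zero, the eigenvalues tend to $\pm\sqrt p$ and to zero, the latter with multiplicity only $p-1$.

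For other normal matrices a Schur vector can be far better than its Ritz vector. Let $A$ be the normal matrix of order four defined by

$$A\mathbf e_1=\mathbf e_2,\qquad A\mathbf e_2=\mathbf e_3,\qquad A\mathbf e_3=\mathbf e_1,\qquad A\mathbf e_4=0,$$

and let $v=s\,\mathbf e_1+c\,\mathbf e_4$, where $c^2+s^2=1$ and $s>0$ is small. Then

$$A(\mathbf e_2\ \ v)=(\mathbf e_2\ \ v)\begin{pmatrix}0&s\\0&0\end{pmatrix}+\mathbf e_3\,(1\ \ 0).$$

The only Ritz vector is $\mathbf e_2$, with residual norm one. The second Schur vector is $v$, with residual norm $s$.

The same matrix shows that normality alone does not prevent the paradox. We have

$$A(v\ \ \mathbf e_3)=(v\ \ \mathbf e_3)\begin{pmatrix}0&s\\0&0\end{pmatrix}+\bigl(s\,\mathbf e_2\quad c^2\mathbf e_1-cs\,\mathbf e_4\bigr).$$

Now the only Ritz vector is $v$, with residual norm $s$, whereas the residual of the space has Frobenius norm one. Replacing $\mathbf e_3$ by $\mathbf e_3\cos t+\mathbf e_2\sin t$ for small $t>0$ makes the Ritz values distinct while keeping both Ritz vectors as near to $v$ as we like. The residual here has rank two. Hence (4.2) fails for block Krylov decompositions of block size two, even if a constant factor is allowed.

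The last theorem determines exactly what each hypothesis contributes. Let $U$ be an orthonormal basis for a two-dimensional subspace with distinct Ritz values, whose Ritz vectors have residual norms $r_1$ and $r_2$. We say that the subspace *magnifies* if

$$\|AU-U(U^{\mathrm H}AU)\|_{\mathrm F}^2>r_1^2+r_2^2 .$$

**THEOREM 6.1.** *Let $A$ be a complex matrix of order $n\ge3$.*

1. *No orthonormal Krylov decomposition of order two magnifies if and only if $A$ is normal.*
2. *No two-dimensional subspace magnifies if and only if $A$ is normal and its eigenvalues lie on a line or a circle.*

*Proof.* In part 1, normality is sufficient by Theorem 4.1. Suppose that $A$ is not normal. Then it has a normalized eigenvector $v$ that is not an eigenvector of $A^{\mathrm H}$, since otherwise induction would produce an orthonormal basis of eigenvectors. In an orthonormal basis beginning with $v$,

$$A=\begin{pmatrix}\lambda&a^{\mathrm H}\\0&A_2\end{pmatrix},\qquad a\ne0 .$$

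We may assume that $A_2$ is not scalar. For if $A_2=\alpha I$, then $A=\alpha I+vg^{\mathrm H}$ with $g$ not parallel to $v$. Since $n\ge3$, there is a unit vector $v'\perp g$ that is neither parallel nor orthogonal to $v$. It is an eigenvector of $A$ but not of $A^{\mathrm H}$. The compression of $A$ to its orthogonal complement differs from $\alpha I$ by a matrix of rank one and so is not scalar. We may then use $v'$ in place of $v$.

Each of the conditions

$$a^{\mathrm H}w\ne0,\qquad \mu:=w^{\mathrm H}A_2w\ne\lambda,\qquad \beta:=\|A_2w-\mu w\|\ne0$$

now holds on an open dense set of unit vectors $w\perp v$. Choose $w$ satisfying all three. Then $U=(v\ \ w)$ gives an orthonormal Krylov decomposition with $b=\beta\mathbf e_2$ and Ritz values $\lambda$ and $\mu$. We have $r_1=0$. The second Ritz vector has a nonzero component along $v$, so that $r_2<\beta$. Thus the decomposition magnifies.

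For part 2, first let $A$ be normal. If its eigenvalues lie on a line, the Ritz vectors are orthogonal and nothing is magnified. If they lie on a circle, we may shift and scale so that $A$ is unitary. Then with $B=U^{\mathrm H}AU$,

$$\|AU-UB\|_{\mathrm F}^2=2-\|B\|_{\mathrm F}^2\le2-|\mu_1|^2-|\mu_2|^2=r_1^2+r_2^2 .$$

In view of part 1, it remains to find a magnifying subspace when $A$ is normal and has four eigenvalues that lie on no line or circle. We may take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_4)$. The functions $1$, $\operatorname{Re}\lambda$, $\operatorname{Im}\lambda$, $|\lambda|^2$ are independent on these four points. Hence for each complex $t$ there are unique numbers $c_i=c_i(t)$ with

$$\sum c_i=0,\qquad\sum\bar\lambda_ic_i=0,\qquad\sum\lambda_ic_i=t,\qquad\sum|\lambda_i|^2c_i=1 .$$

For positive $a_i$, let $v$ and $w$ be the vectors $(a_i)$ and $(c_i/a_i)$ divided by their norms. Then

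$$v^{\mathrm H}w=0,\qquad w^{\mathrm H}Av=0,\qquad v^{\mathrm H}Aw=\kappa t,\qquad (Av)^{\mathrm H}Aw=\kappa,$$

where $\kappa>0$ depends continuously on $t$. The Ritz values of the span of $v$ and $w$ are $\mu_1=v^{\mathrm H}Av$ and $\mu_2=w^{\mathrm H}Aw$.

Number the eigenvalues so that $c_1(0)\ne0$. Fix $a_1$ small, $a_2$ large, and $a_3=a_4=1$. For small $t$ the value $\mu_1$ is then near $\lambda_2$ and $\mu_2$ is near $\lambda_1$, so that the two are distinct. The columns of the residual are

$$f=Av-\mu_1v,\qquad g=Aw-\kappa tv-\mu_2w,$$

and $f^{\mathrm H}g=\kappa(1-t\bar\mu_1)$. The Ritz vectors are multiples of $v$ and $w+\xi v$, where $\xi=\kappa t/(\mu_2-\mu_1)$. Therefore $r_1=\|f\|$ and

$$r_2^2=\frac{\|g+\xi f\|^2}{1+|\xi|^2}=\|g\|^2+2\kappa\operatorname{Re}\xi+O(|t|^2).$$

If $t$ is a small positive multiple of the value of $\mu_1-\mu_2$ at $t=0$, then $r_2<\|g\|$, and the subspace magnifies. □

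The class in part 2 was reached by another route in [12]. There it is shown, for $n\ge4$, to consist of the matrices whose two off-diagonal blocks have equal 2-norms in every orthonormal basis.

## 7. Concluding remarks

All that we have required of the subspace $\mathcal U=\mathcal R(U)$ is that $\dim(\mathcal U+A\mathcal U)\le\dim\mathcal U+1$. The theorems therefore apply after any number of restarts, and they apply to the subspaces of the shift-and-invert and rational Krylov methods. Kressner [10] has shown that aggressive early deflation in the QR algorithm amounts to extracting Ritz vectors from a Krylov subspace. Hence for a normal Hessenberg matrix Theorem 3.3 also bounds the elements of the spike, whatever the ordering of the deflation window.

Stewart [17, section 7] observed that in real arithmetic a complex Ritz vector may fail to deflate because its real and imaginary parts are nearly dependent. For a real normal matrix this cannot happen. By (4.2), the $2\times2$ block of a simple conjugate pair with residual norm $r$ deflates with backward error at most $\sqrt2\,r$.

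Two limitations should be kept in mind. Once vectors have been deflated, the algorithm continues with the matrix $A+E$, which is only within $\|E\|$ of a normal matrix. Later deflations are therefore governed by Theorem 5.1 rather than Theorem 4.1. Moreover, Theorem 5.1 treats only individual Schur vectors. We do not know whether the block inequality (3.2) has a comparable extension to nonnormal matrices.
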